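# Exact Convergence Rate of the KSG Information Estimator for Smooth Distributions with Unbounded Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KSG estimator computes mutual information from nearest neighbor counts. For densities in dimension $d=d_x+d_y$ with bounded Hessian and light tails, Zhao and Lai bounded its bias by $O(N^{-2/(d+2)}\ln N+N^{-\min\{d_x,d_y\}/d})$. We show that the worst-case bias over their class has exact order $N^{-2/(d+2)}\ln\ln N$. The upper bound needs fewer assumptions than theirs, and one fixed density attains it at every large sample size. The second term of the earlier bound is absent for the original estimator, and is necessary if each sample is included in its own counts. For heavy tailed distributions we also find the exact order, in which $\ln\ln N$ becomes $\ln N$. Both factors are caused by isolated samples in the tail. Truncating the radius removes them, under conditions on the joint density alone.

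## I. Introduction

Mutual information measures dependence in feature selection, clustering and independence testing, where it usually has to be estimated from samples. For continuous variables, one can partition the space [10], estimate the densities first [11], or work directly with $k$ nearest neighbor (kNN) distances. This paper concerns the third approach. Its standard representatives are the Kozachenko–Leonenko (KL) entropy estimator [4] and the Kraskov–Stögbauer–Grassberger (KSG) mutual information estimator [1].

The KL estimator has been studied extensively [5], [8], [12]. For $s$-Hölder densities on a torus, with $s\le2$, Jiao, Gao and Han [6] bounded its bias by $O(N^{-s/(d+s)}\ln N)$. This is minimax optimal up to logarithmic factors [7]. They also expressed the suspicion that the available bound for KSG is not tight.

KSG is harder to analyze, because it counts marginal neighbors within a radius chosen in the joint space. Gao, Oh and Viswanath [3] obtained bias $\tilde O(N^{-1/d})$ and variance $\tilde O(1/N)$ for densities bounded away from zero on their support. Gorle and Weissman [9] recently found the limiting bias for Gaussian channels whose noise vanishes as $N$ grows, which is a different regime from ours.

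The closest work is that of Zhao and Lai [2], who allow unbounded support and densities that approach zero. Their Theorem 4 states that, for $k>1$, the bias is

$$O\big(N^{-\frac2{d+2}}\ln N\big)+O\big(N^{-\frac{\min\{d_x,d_y\}}d}\big).\tag{1}$$

They assume that the joint and marginal densities are bounded, have bounded Hessians and satisfy a tail condition, and that both conditional densities are bounded. We know of no better bound for this class, and of no lower bound for KSG on it.

Our contributions are the following.

First, we show that the worst-case bias over this class has exact order $N^{-2/(d+2)}\ln\ln N$. This improves (1) in every dimension and shows that the rate $N^{-2/(d+2)}$ fails. The upper bound allows $k=1$, does not need bounded conditional densities, and extends to every smoothness order $s\in(0,2]$.

Second, for the heavy tailed class of [2, Theorem 7], with tail exponent $\tau<1$, we show that the exact order is $N^{-2\tau/(d+2)}\ln N$.

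Third, we show that a truncated KSG estimator has neither logarithmic factor. Its worst-case error is therefore of strictly smaller order than that of KSG on all these classes.

Section II studies the truncated estimator and reduces the bias of KSG to one nonnegative quantity. Section III contains the main theorem. Section IV treats heavy tails, Section V describes the extremal examples, and Section VI concludes. We outline the arguments in the text and give complete proofs in the appendices.

## II. Truncated KSG Estimator

Let $Z=(X,Y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ have pdf $f$, marginal pdfs $f_X,f_Y$, and mutual information $I$. Put $d=d_x+d_y$. Fix arbitrary norms on the two factors and let $\|z\|=\max\{\|x\|,\|y\|\}$. Balls $B(\cdot,r)$ are open. The unit balls have volumes $c_{d_x}$, $c_{d_y}$ and $c_d=c_{d_x}c_{d_y}$.

Given $N$ i.i.d. samples, let $\epsilon(i)$ be the distance from $Z_i$ to its $k$-th nearest neighbor. For $a\in(0,\infty]$, let

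$$n_x(i)=\#\{j\ne i:\|X_j-X_i\|<\min\{\epsilon(i),a\}\},$$

and define $n_y(i)$ in the same way. With $\psi$ the digamma function, set

$$\hat I_a=\frac1N\sum_{i=1}^NT_a(i),\qquad T_a(i)=\psi(k)+\psi(N)-\psi(n_x(i)+1)-\psi(n_y(i)+1).\tag{2}$$

Then $\hat I=\hat I_\infty$ is the first estimator of [1]. Truncation of kNN distances was used earlier in [2], [3], [5].

Write $\Delta_ug(v)=g(v+u)+g(v-u)-2g(v)$. For $s\in(0,2]$ and $\tau\in(0,1]$, we use two conditions on a pdf $g$:

- $(H_s)$: $g$ is continuous and $|\Delta_ug(v)|\le M\|u\|^s$ for all $u,v$.
- $(T_\tau)$: $\int_{\{g\le t\}}g\le\mu t^\tau$ for all $t>0$.

A bounded Hessian implies $(H_2)$. The tail condition $\int ge^{-bg}\le C/b$ of [2] is equivalent to $(T_1)$.

Throughout, $k\ge1$ is fixed and

$$h=N^{-\frac1{d+s}},\qquad \eta=N^{-\frac{s\tau}{d+s}}.$$

The constants $c,C>0$ depend only on $k$, the normed spaces and the parameters in the assumptions. All bounds hold for $N\ge N_0$, where $N_0$ has the same dependence.

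For $z=(x,y)$, let $G(r)$, $A_x(r)$ and $A_y(r)$ be the probabilities of $B(z,r)$, $B(x,r)$ and $B(y,r)$ under $f$, $f_X$ and $f_Y$. Taking $z=Z_1$, $\epsilon=\epsilon(1)$ and $\rho=\min\{\epsilon,h\}$, define

$$\zeta=\ln\frac{A_x(\epsilon)A_y(\epsilon)}{A_x(\rho)A_y(\rho)}\ \ge0.\tag{3}$$

This measures how much the marginal balls grow when the kNN radius exceeds $h$.

**Theorem 1.** *If the joint pdf satisfies $(H_s)$ and $(T_\tau)$, then $I$ is finite and*

$$|\mathbb E\hat I_h-I|\le C\eta,\tag{4}$$

$$|\mathbb E\hat I-I+\mathbb E\zeta|\le C\eta.\tag{5}$$

*Proof (Outline).* The assumptions imply an integrated smoothness bound, which the marginals inherit even when they are not pointwise smooth. A leave-one-out computation expresses the error of each marginal count as an integral over the radius. We split that integral into dyadic shells. At small radii the density is nearly constant, and the contributions decrease geometrically. See Appendix A. ∎

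The next two results let us pass from bias to mean square error and compare with arbitrary estimators.

**Theorem 2.** *Under the assumptions of Theorem 1, $\operatorname{Var}\hat I_h\le C/N$ and $\operatorname{Var}\hat I\le C/N$.*

*Proof (Outline).* As in [3], [12], we use the Efron–Stein inequality. One sample can change many marginal counts. We bound its total effect by applying a maximal inequality to the empirical measure. See Appendix B. ∎

Let $\mathcal F_{s,\tau}$ be the class of pdfs for which $f$, $f_X$ and $f_Y$ all satisfy $(H_s)$ and $(T_\tau)$, with given $M$ and $\mu$.

**Theorem 3.** *If $M$ and $\mu$ are sufficiently large, every estimator $\check I$ satisfies*

$$\sup_{f\in\mathcal F_{s,\tau}}\mathbb E(\check I-I)^2\ge c\Big(\eta^2(\ln N)^{-\frac{2\tau(2d+s)}{d+s}}+\frac1N\Big).$$

*Proof (Outline).* Following the entropy lower bounds of [2], [7], we embed a discrete problem in a family of bumps and use the result of Wu and Yang [13]. See Appendix C. ∎

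Since $1/N\le\eta^2$, the truncated estimator has mean square error $O(\eta^2)$, which is optimal up to a power of $\ln N$. For $d_x=d_y=1$, $s=2$ and $\tau=1$, it attains the exact minimax order $1/N$. The radius $h$ does not depend on $\tau$.

## III. KSG Mutual Information Estimator

We now state the main result, which concerns the estimator without truncation.

**Theorem 4.** *Let $s\in(0,2]$ and $k\ge1$.*

*(a) Every $f\in\mathcal F_{s,1}$ satisfies*

$$-CN^{-\frac s{d+s}}\ln\ln N\le\mathbb E\hat I-I\le CN^{-\frac s{d+s}}.$$

*(b) If $M$ and $\mu$ are sufficiently large, there is an $f\in\mathcal F_{s,1}$, not depending on $N$, such that*

$$\mathbb E\hat I-I\le-cN^{-\frac s{d+s}}\ln\ln N$$

*for all large $N$. Its joint and marginal pdfs are bounded and twice continuously differentiable, and its conditional pdfs are bounded.*

*Proof (Outline).* By (5), it suffices to estimate $\mathbb E\zeta$. The event $\epsilon>h$ has probability $O(\eta)$, and the elementary bound for $\zeta$ on this event has order $\ln N$.

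To improve it, note that each marginal puts all but $O(\eta/\ln N)$ of its mass on a set of volume $O(\ln N)$. We compare the joint distribution with Lebesgue measure on the product of these two sets. Outside a negligible event, a kNN ball can then enlarge the marginal probabilities only by a power of $\ln N$, however large its radius is. This gives (a); see Appendix D.

For (b), we spread isolated bumps over such a product set. See Section V and Appendix E. ∎

For $s=2$, part (a) uses only conditions (c) and (d) of [2, Assumption 1], while the density in part (b) satisfies all five conditions there. With Theorem 2, it follows that on the class of [2], with sufficiently large constants,

$$\sup_f|\mathbb E\hat I-I|\ \asymp\ \sup_f\big(\mathbb E(\hat I-I)^2\big)^{1/2}\ \asymp\ N^{-\frac2{d+2}}\ln\ln N.$$

One convention matters in the comparison with (1). The counts in [1] exclude $j=i$, whereas the formula printed in [2] includes it. Let $\tilde I$ be the estimator whose counts include $j=i$.

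**Proposition 1.** *If $f\in\mathcal F_{s,1}$ and both conditional pdfs are bounded, then*

$$|\mathbb E\tilde I-I|\le C\Big(N^{-\frac s{d+s}}\ln\ln N+N^{-\frac{\min\{d_x,d_y\}}d}\Big).$$

*The density of Theorem 4(b) attains this order.*

The proof is in Appendix F. Thus $\ln N$ improves to $\ln\ln N$ under either convention. The second term of (1), which dominates when $\min\{d_x,d_y\}=1$ and $d\ge3$, is present for $\tilde I$ and absent for $\hat I$.

## IV. Extension to Heavy Tailed Distributions

When $\tau<1$, the sets that carry the marginals can have volume polynomial in $N$. The iterated logarithm then becomes a logarithm.

**Theorem 5.** *Let $s\in(0,2]$ and $\tau\in(0,1]$.*

*(a) If the joint pdf satisfies $(H_s)$ and $(T_\tau)$, then*

$$-CN^{-\frac{s\tau}{d+s}}\ln N\le\mathbb E\hat I-I\le CN^{-\frac{s\tau}{d+s}}.$$

*(b) If $M$ and $\mu$ are sufficiently large, one such pdf satisfies $\mathbb E\hat I-I\le-cN^{-s\tau/(d+s)}\ln N$ for all large $N$. If $\tau<1$, it can be chosen in $\mathcal F_{s,\tau}$, with the additional properties listed in Theorem 4(b).*

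*Proof (Outline).* Part (a) follows from (5) and the elementary bound on $\zeta$; see the end of Appendix A. Part (b) uses the construction of Theorem 4 with other parameters; see Appendix E. ∎

For $s=2$ and $\tau<1$, this gives the exact order on the class of [2, Theorem 7]. For $\tau=1$, it shows that Theorem 4(a) fails if the assumptions on the marginals are dropped.

A moment condition restricts where the tail lies, and it removes the logarithm.

**Corollary 1.** *If the joint pdf satisfies $(H_s)$ and $\mathbb E\|Z\|^\alpha\le M'$ for some $\alpha>0$, then*

$$|\mathbb E\hat I-I|\le CN^{-\frac s{d+s}\frac\alpha{\alpha+d}}.$$

The proof is in Appendix F. For $s=2$, this removes the loss $N^\delta$ in [2, Corollary 1(2)], as well as its marginal and conditional assumptions.

## V. Examples

We describe the densities that attain the bounds. Let $\phi(v)=140v^3(1-v)^3$ on $[0,1]$, and let $\phi=0$ elsewhere. For a vector $v$, put $\phi(v)=\prod_m\phi(v_m)$. This is a $C^2$ pdf on the unit cube.

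Let $e_1$ be the first coordinate vector and $\mathbf 1$ the vector of ones. In either marginal space, define

$$\phi_i(x)=\phi\big((x-10ie_1+\mathbf 1)/3\big).$$

This function is supported on $10ie_1+[-1,2]^{d_x}$ and is bounded below on $10ie_1+[-\frac12,\frac32]^{d_x}$, and likewise for $y$. For $i\ge1$, set

$$w_i=\begin{cases}2^{-i},&\tau=1,\\ i^{-1/(1-\tau)},&\tau<1,\end{cases}\qquad q_i=\lfloor w_i^{-1/s}\rfloor,\qquad K_i=\lfloor i^{1/(4d)}\rfloor,\qquad J_i=K_i^d+1.$$

Choose $i_0$ so that $K_i\ge2$ and $J_i\le\min\{q_i,i/2\}$ for all $i\ge i_0$. We place narrow bumps on a congruence lattice, of the kind used in Korobov's integration rules:

$$\mathcal L_i=\Big\{v\in\{0,\dots,q_i-1\}^d:\sum_{m=1}^dK_i^{m-1}v_m\equiv0\pmod{J_i}\Big\},\qquad g_i(z)=\sum_{v\in\mathcal L_i}\phi(q_iz-v).$$

The example is

$$f(x,y)\propto\sum_{i\ge1}w_i\phi_i(x)\phi_i(y)+\sum_{i\ge i_0}\ \sum_{l=i-J_i}^{i-1}w_i\,g_i(x-10ie_1,\,y-10le_1).\tag{6}$$

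We call $i$ the row and $l$ the column of a narrow bump. The wide bumps on the diagonal determine the size of the marginals. In rows with $w_i\asymp h^s$, each narrow bump has mass of order $1/N$, and it is separated from the other bumps by about $K_ih$. A sample in such a bump therefore has, with constant probability, a kNN radius of order at least $K_ih$. This produces the factor $\ln K_i$, which has order $\ln\ln N$ for $\tau=1$ and $\ln N$ for $\tau<1$.

Disjoint shrinking bumps were also used in [2, Proposition 1], to show that the KL estimator can be inconsistent.

## VI. Conclusion

We have determined the worst-case order of the bias and mean square error of KSG on the smooth classes of [2]. Relative to $N^{-2\tau/(d+2)}$, the estimator loses exactly $\ln\ln N$ for light tails and exactly $\ln N$ for heavy tails. Truncation removes both losses.

These are worst-case statements, and particular distributions may converge faster. Except when $d=s=2$ and $\tau=1$, a logarithmic gap remains between the truncated estimator and the lower bound of Theorem 3.

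## Appendix A. Proof of Theorem 1: The Bias of the Truncated Estimator

Put $n=N-1$, $\sigma=s\tau$ and $r_j=2^{-j}h$. Then $\eta=h^\sigma=(Nh^d)^{-\tau}$. We write $\mathbb E_z$ and $\mathbb P_z$ for conditioning on $Z_1=z$. We consider only points at which the three densities are positive and finite, and we ignore ties, which have probability zero.

Four standard facts will be used.

1. Markov's inequality for $2^{-\mathrm{Bin}(n,v)}$ gives
$$\mathbb P(\mathrm{Bin}(n,v)\le l)\le2^le^{-nv/2}.\tag{7}$$

2. Given $z$, $G(\epsilon)$ has the $\mathrm{Beta}(k,N-k)$ distribution. Hence $\mathbb E_z\ln G(\epsilon)=\psi(k)-\psi(N)$.

3. Condition $(H_s)$ and $g\ge0$ give
$$g(v')\le2g(v)+M\|v'-v\|^s.\tag{8}$$

4. For finite Borel measures $\pi,\pi'$ on a finite-dimensional normed space and $K>0$,
$$\pi\{v:\pi'(B(v,r))>K\pi(B(v,r))\text{ for some }r\}\le C\|\pi'\|/K,\tag{9}$$
where $\|\pi'\|$ is the total mass and $C$ depends only on the space. By interpolation, the centered maximal operator is bounded on $L^2(\pi)$, uniformly in $\pi$. See [15, Theorem 2.19], and [16] for the underlying Besicovitch covering theorem in general norms. This inequality was applied to the KL estimator in [6].

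### A. Smoothness of the joint and marginal densities

**Lemma 1.** *For $g\in\{f,f_X,f_Y\}$ and $0<\lambda\le1$,*

$$\int(|\Delta_ug|-\lambda g)_+\le C\|u\|^\sigma\ln(e/\lambda).$$

*Proof.* First take $g=f$, and let $t=M\|u\|^s$. The integrand is at most $t$, and it vanishes where $f>t/\lambda$. For $b\ge t$, the set $\{b<f\le2b\}$ has volume at most $\mu(2b)^\tau/b\le2\mu t^{\tau-1}$. Hence $\{t<f\le t/\lambda\}$ contributes at most $Ct^\tau\ln(e/\lambda)$.

If $f(z)\le t$, then $f(z\pm u)\le3t$ by (8). This region contributes at most $4\int_{\{f\le3t\}}f\le Ct^\tau$.

For the marginal, use

$$(|\Delta_uf_X|-\lambda f_X)_+\le\int(|\Delta_{(u,0)}f|-\lambda f)_+\,dy,$$

and argue in the same way for $f_Y$. ∎

For each of the three densities $g$, with dimension $m$, define

$$\delta_r^g(v)=\frac1{2c_mg(v)}\int_{\|u\|<r}\frac{|\Delta_ug(v)|}{\|u\|^m}du,\qquad \beta_r^g(v)=\frac{\int_{B(v,r)}g}{c_mr^mg(v)},$$

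$$\Gamma_r^g=\min\{1,\delta_r^g\}+\sup_{r'\le r}|\ln\beta_{r'}^g|.$$

By symmetry of the ball, $|\beta^g_{r'}-1|\le\delta^g_r$ for $r'\le r$.

Put $\Gamma_r(z)=\Gamma_r^f(z)+\Gamma_r^{f_X}(x)+\Gamma_r^{f_Y}(y)$, which is nondecreasing in $r$. With $\imath(z)=\ln\frac{f(z)}{f_X(x)f_Y(y)}$, we have

$$\Big|\ln\frac{G(r)}{A_x(r)A_y(r)}-\imath(z)\Big|\le\Gamma_r(z).\tag{10}$$

**Lemma 2.** *For all $p>1$ and $r>0$, $\mathbb E\,\Gamma_r(Z)^p\le C_pr^\sigma$.*

*Proof.* Fix $g$ and omit it from the notation. Let $\lambda_u=\lambda\|u\|/(mr)$. Then $(2c_m)^{-1}\int_{\|u\|<r}\lambda_u\|u\|^{-m}du=\lambda/2$. Lemma 1 therefore gives, for $0<\lambda\le1$,

$$\mathbb E(\delta_r-\lambda)_+\le C\int_{\|u\|<r}\|u\|^{\sigma-m}\ln(e/\lambda_u)\,du\le Cr^\sigma\ln(e/\lambda).$$

If $\delta_r\le1/2$, then $\Gamma_r\le3\delta_r$. Hence

$$\mathbb P(\Gamma_r>\lambda)\le\mathbb P(\delta_r>\lambda/3)\le Cr^\sigma\lambda^{-1}\ln(e/\lambda),\qquad0<\lambda\le1.$$

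Now let $b\ge0$. If $\delta_r\le e^b$ and $\delta_{re^{-b}}\le1/2$, then $e^{-mb}/2\le\beta_{r'}\le2e^b$ for all $r'\le r$. The lower bound holds because the mass of a ball increases with its radius. Thus

$$\mathbb P(\Gamma_r>2+mb)\le Cr^\sigma(e^{-b}+e^{-\sigma b}).$$

Integrating the two tail bounds against $p\lambda^{p-1}d\lambda$ proves the lemma. ∎

Since $G\le A_x,A_y\le1$, (10) gives

$$|\imath|\le\Gamma_1+\ln(1/G(1))\le2\Gamma_1+\ln^+\frac1{c_df}.$$

Lemma 2 and $(T_\tau)$ now imply $\mathbb E\,\imath^2\le C$. In particular, $I$ is finite.

Define

$$L(z)=\ln^+\frac1{nG(h)},\qquad \Phi(z)=e^{-nG(h)/4}+\sum_{j\ge0}\Gamma_{r_j}(z)\,e^{-nG(r_{j+1})/4}.$$

**Lemma 3.** *For every $r>0$,*

$$\mathbb P(\epsilon>r)\le2^k\,\mathbb Ee^{-nG(r)/4}\le C\big(r^\sigma+(Nr^d)^{-\tau}\big).\tag{11}$$

*Moreover, $\mathbb EL+\mathbb EL^2+\mathbb E\Phi\le C\eta$.*

*Proof.* Integrating $(T_\tau)$ gives $\mathbb Ee^{-bf(Z)}\le Cb^{-\tau}$ and $\mathbb E(\ln^+(t/f(Z)))^2\le Ct^\tau$. Also $G(r)\ge c_dr^df(z)e^{-\Gamma_r}$. Inequality (11) follows from (7) and Lemma 2, by separating the event $\Gamma_r>1$.

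Next, $L\le\Gamma_h+\ln^+(1/(c_dnh^df))$, so $\mathbb EL^2\le C\eta$. By (11), $\mathbb P(L>0)\le C\eta$. The Cauchy–Schwarz inequality then gives $\mathbb EL\le C\eta$.

Finally, take $p=1+s/(2d)$. By Hölder's inequality, Lemma 2 and (11), the $j$-th term of the series in $\Phi$ has expectation at most

$$C(\eta2^{-js\tau})^{1/p}(\eta2^{jd\tau})^{1-1/p}=C\eta\,2^{-js\tau/(2p)}.$$

These bounds sum to $C\eta$. ∎

### B. The marginal counts

Fix $z$. For the other $n$ samples, put $U_j=\|X_j-x\|$ and $V_j=\|Y_j-y\|$. Define

$$m(r)=\#\{j:U_j<r\},\qquad \ell(r)=\#\{j:\max\{U_j,V_j\}<r\},$$

$$W_x(r)=\psi(m(r)+1)-\psi(N)-\ln A_x(r),\qquad W_x(\infty)=0.$$

Define $W_y$ symmetrically.

**Lemma 4.** *For every $a\in(0,\infty]$,*

$$\big|\mathbb E_z[W_x(\min\{\epsilon,a\})-W_x(a)]\big|\le C\Phi(z).$$

*Proof.* Write $A=A_x$ and $F(r)=\mathbb P_z(V_j<U_j<r)$, so that $dF\le dG$.

*Step 1: an exact expression.* Since $\psi(l+1)-\psi(l)=1/l$,

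$$W_x(\min\{\epsilon,a\})-W_x(a)=\int_0^a\mathbf 1(\epsilon<r)\frac{dA(r)}{A(r)}-\sum_j\frac{\mathbf 1(\epsilon\le U_j<a)}{1+m(U_j)}.\tag{12}$$

Both terms are integrable: the first is at most $\ln(1/G(\epsilon))$, and the second is at most $n$.

Let $m',\ell'$ be the counts formed from $n-1$ samples, and put

$$p_l(r)=n\,\mathbb E_z\frac{\mathbf 1(\ell'(r)\ge l)}{1+m'(r)},\qquad\kappa=p_{k-1}-p_k.$$

Condition on sample $j$, with $U_j=r$. The event $\epsilon\le r$ means $\ell'(r)\ge k-1$ if $V_j<r$, and $\ell'(r)\ge k$ otherwise. So the sum in (12) has expectation $\int_0^a(p_k\,dA+\kappa\,dF)$.

For the integral in (12), write

$$\mathbf 1(\epsilon<r)=\sum_j\frac{\mathbf 1(U_j<r,\ \ell(r)\ge k)}{m(r)}.$$

Here and below, a fraction whose indicator vanishes is zero. Conditioning on sample $j$ again gives $\mathbb P_z(\epsilon<r)=Ap_k+G\kappa$. Therefore

$$\mathbb E_z[W_x(\min\{\epsilon,a\})-W_x(a)]=\int_0^aQ\,d\nu,\qquad d\nu=\frac{dA}A-\frac{dF}G,\tag{13}$$

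where

$$Q(r)=G(r)\kappa(r)=\mathbb E_z\frac{k\,\mathbf 1(\ell(r)=k)}{m(r)}.$$

The last equality follows by summing over the $k$ samples in the joint ball.

*Step 2: large radii.* If $S\sim\mathrm{Bin}(n,v)$, then $\mathbb E[S^{-2}\mathbf 1(S\ge1)]\le\min\{nv,6/(nv)^2\}$. The second bound uses $S^{-2}\le6/((S+1)(S+2))$.

Put $\omega(t)=\min\{\sqrt t,1/t\}$. The Cauchy–Schwarz inequality, (7) and $m\ge\ell$ give

$$Q(r)\le Ce^{-nG(r)/4}\min\{\omega(nA(r)),\,\omega(nG(r))\}.$$

Since $d|\nu|\le dA/A+dG/G$ and $\int_0^\infty\omega(t)\,dt/t<\infty$, we obtain

$$\int_b^\infty Q\,d|\nu|\le Ce^{-nG(b)/4}\qquad\text{for all }b\ge0.\tag{14}$$

*Step 3: one shell.* Suppose $\Gamma_r\le1/2$. Let $A_0(t)=c_{d_x}f_X(x)t^{d_x}$ and $G_0(t)=c_df(z)t^d$. On $(0,r]$, both $A/A_0$ and $G/G_0$ lie within $\Gamma_r$ of $1$.

The measure $dA-dA_0$ is the image of $\frac12\Delta_uf_X(x)\,du$ under $u\mapsto\|u\|$. Its total variation on $(0,r)$ is thus at most $A_0(r)\Gamma_r$.

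The set $\{\|u_y\|<\|u_x\|<t\}$ is symmetric and has volume $(d_x/d)c_dt^d$. Hence $dF-(d_x/d)\,dG_0$ is the image of $\frac12\Delta_uf(z)\mathbf 1(\|u_y\|<\|u_x\|)\,du$. Its total variation on $(0,r)$ is at most $G_0(r)\Gamma_r$.

The main terms cancel, because

$$\frac{dA_0}{A_0}=d_x\frac{dt}t=\frac{d_x}d\,\frac{dG_0}{G_0}.$$

On $[r/2,r)$ we have $A\ge cA_0(r)$ and $G\ge cG_0(r)$. It follows that $|\nu|([r/2,r))\le C\Gamma_r$, and so

$$\int_{r/2}^rQ\,d|\nu|\le C\Gamma_re^{-nG(r/2)/4}.$$

If $\Gamma_r>1/2$, the same inequality follows from (14). Sum it over $r=r_j$, and add (14) with $b=h$. ∎

### C. Completion of the proof

By (2), with $r=\min\{\epsilon,a\}$,

$$T_a(1)=\big[\psi(k)-\psi(N)-\ln G(r)\big]+\ln\frac{G(r)}{A_x(r)A_y(r)}-W_x(r)-W_y(r).\tag{15}$$

Take $a=h$. The bracket has conditional expectation

$$\mathbb E_z\ln\frac{G(\epsilon)}{G(\rho)}=\int_{G(h)}^1\mathbb P(\mathrm{Bin}(n,v)<k)\frac{dv}v\le C(L+\Phi),\tag{16}$$

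by (7). By (10), the second term of (15) differs from $\imath(z)$ by at most $\Gamma_\rho$. Moreover,

$$\mathbb E_z\Gamma_\rho\le\sum_{j\ge0}\Gamma_{r_j}\mathbb P_z(\epsilon>r_{j+1})\le2^k\Phi.$$

The derivative of $\mathbb E\psi(\mathrm{Bin}(n,v)+1)$ in $v$ is $(1-(1-v)^n)/v$. Therefore

$$\mathbb E_zW_x(h)=\int_{A_x(h)}^1(1-v)^n\frac{dv}v.$$

This is nonnegative and at most the integral in (16). Lemma 4 now gives $|\mathbb E_zW_x(\rho)|\le C(L+\Phi)$, and the same holds for $W_y$. Thus $|\mathbb E_zT_h(1)-\imath(z)|\le C(L+\Phi)$, and Lemma 3 proves (4).

Next, (15) gives

$$T_h(1)-T_\infty(1)=\zeta+W_x(\epsilon)+W_y(\epsilon)-W_x(\rho)-W_y(\rho).$$

Lemma 4 with $a=\infty$ bounds the expectations of $W_x(\epsilon)$ and $W_y(\epsilon)$ by $C\eta$ in absolute value. This proves (5). ∎

Finally, $A_x(h),A_y(h)\ge G(h)$ implies

$$0\le\zeta\le2(\ln N+L)\,\mathbf 1(\epsilon>h).\tag{17}$$

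Lemma 3 gives $\mathbb E\zeta\le C\eta\ln N$. With (5), this proves Theorem 5(a).

## Appendix B. Proof of Theorem 2: The Variance

### A. Second moment of one term

We show that $\mathbb ET_a(1)^2\le C$ for $a\in\{h,\infty\}$. Start with $a=h$ in (15).

The bracket has bounded second moment, since $|\ln(nG(\rho))|\le|\ln(nG(\epsilon))|+L$. The next term is at most $|\imath|+\Gamma_h$ in absolute value, so its second moment is also bounded.

For $W_x$, let $\xi_1<\dots<\xi_n$ be the order statistics of the uniform variables $A_x(U_j)$, and let $\xi_{n+1}=1$. Put

$$\Omega=\max_{j\le n+1}\frac{n\xi_j}j,\qquad\Omega'=\max_{j\le n}\frac j{n\xi_j}.$$

By (7), $\mathbb P_z(\Omega>v)\le\sum_{j\ge1}(2e^{-v/2})^j$ for $v\ge2$. Hence each moment of $\Omega$ is bounded. If $F_n$ is the empirical distribution function of the $\xi_j$, then $F_n(t)/t$ is a reverse martingale. Doob's inequality gives $\mathbb P_z(\Omega'>v)\le1/v$.

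Since $A_x(r)\le\xi_{m(r)+1}$, and $A_x(r)\ge\xi_{m(r)}$ when $m(r)\ge1$,

$$\frac1\Omega\le\frac{m(r)+1}{nA_x(r)}\le2\Omega'+\frac1{nG(r)}.\tag{18}$$

Thus $|W_x(\rho)|\le C+\ln^+\Omega+\ln^+\Omega'+|\ln(nG(\rho))|$. The same argument applies to $W_y$, which settles $a=h$.

For $a=\infty$, use $|T_\infty(1)-T_h(1)|\le C\ln N\cdot\mathbf 1(\epsilon>h)$ and (11).

### B. Effect of deleting one sample

Omit the subscript $a$. For $i\ge2$, let $T'(i)$ be computed after deleting sample 1, keeping $a$ and the constant $\psi(N)$. The Efron–Stein inequality and symmetry give

$$\operatorname{Var}\hat I_a\le\frac1N\,\mathbb E\Big(T(1)+\sum_{i\ge2}[T(i)-T'(i)]\Big)^2.\tag{19}$$

Let $\mathcal N$ be the set of indices that have sample 1 among their $k$ nearest neighbors. Stone's cone argument gives $|\mathcal N|\le Ck$, as follows. Cover the unit sphere by finitely many sets of diameter less than 1. If $u,v$ lie in the cone over one such set and $\|u\|\le\|v\|$, then $\|u-v\|<\|v\|$. So each cone with vertex $Z_1$ contains at most $k$ members of $\mathcal N$.

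For $i\in\mathcal N$, the deletion replaces the $k$-th neighbor distance by the $(k+1)$-th. Let $T^+(i)$ be the term in (2) for the full sample and $k+1$ neighbors. Then $|T'(i)-T^+(i)|\le3$, so

$$|T(i)-T'(i)|\le\Xi(i):=|T(i)|+|T^+(i)|+3.$$

By exchangeability and part A, applied with $k$ and $k+1$,

$$\mathbb E\Big(\sum_{i\in\mathcal N}\Xi(i)\Big)^2\le Ck\,\mathbb E\sum_{i\in\mathcal N}\Xi(i)^2=Ck^2\,\mathbb E\,\Xi(1)^2\le C.$$

For the other $i\ge2$, the radius does not change. The total change in their $X$ terms is at most $2D_1$, where

$$D_j=\sum_{i=1}^N\frac{\mathbf 1(\|X_j-X_i\|<\min\{\epsilon(i),a\})}{n_x(i)+1}.$$

Regard $D$ as a function on $\{X_1,\dots,X_N\}$, and let $\mathcal M$ be the centered maximal operator for counting measure on this set. Exchanging sums shows that $\sum_jD_j^2$ is the sum over $i$ of an average of $D$ on a ball centered at $X_i$. Hence

$$\sum_jD_j^2\le\sum_i\mathcal MD(X_i)\le C\sqrt N\Big(\sum_jD_j^2\Big)^{1/2}.$$

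So $\sum_jD_j^2\le CN$, and $\mathbb ED_1^2\le C$ by symmetry. The $Y$ terms are treated in the same way. The expectation in (19) is therefore bounded. ∎

## Appendix C. Proof of Theorem 3: The Minimax Lower Bound

We use the following property of the bump $\phi$ from Section V. If $wq^s\le b$, then

$$|\Delta_u[w\phi(q\,\cdot-v)]|\le Cw\min\{1,q^2\|u\|^2\}\le Cb\|u\|^s.\tag{20}$$

A locally finite sum of such bumps with disjoint interiors satisfies $(H_s)$ with constant $3Cb$, since a second difference involves at most three of them.

**The term $1/N$.** The pdf $(1-\theta)\phi(z)+\theta\phi(z-2\cdot\mathbf 1)$ lies in $\mathcal F_{s,\tau}$. Its mutual information is the binary entropy $\mathsf H_2(\theta)$. The choices $\theta=1/3$ and $\theta=1/3+N^{-1/2}$ have Kullback–Leibler divergence $O(1/N)$, and their mutual informations differ by at least $cN^{-1/2}$. Le Cam's two-point method gives the bound.

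**The other term.** We use two results on estimating the Shannon entropy $\mathsf H$ of a distribution on $m$ symbols from $n$ samples [13, Theorem 1 and Proposition 1]:

- If $n\le Cm/\ln m$, the minimax mean square error is bounded below by a positive constant.
- If $m=o(n)$, the plug-in estimator has mean square error $o(1)$, uniformly over the distribution.

In this appendix only, put

$$q=\lfloor(N/\ln N)^{\frac1{d+s}}\rfloor,\quad\theta=(q^s\ln^2N)^{-\tau},\quad n=\lceil\theta N\rceil,\quad m=\lceil n\ln n\rceil,\quad J=\lceil2m/q^d\rceil.$$

Then $\ln n\asymp\ln N$ and $J\asymp\theta^{1-1/\tau}$. For a distribution $\pi$ on the cells $(b,v)\in\{1,\dots,J\}\times\{0,\dots,q-1\}^d$, define

$$f_\pi(z)=(1-\theta)\phi(z)+\theta q^d\sum_{b,v}\pi(b,v)\,\phi\big(q(z-2b\mathbf 1)-v\big).$$

Suppose $\max\pi\le12\ln n/n$. Then the narrow bumps in $f_\pi$ and in its marginals have height at most $Cq^{-s}$, so $(H_s)$ holds by (20). For each of the three densities, the set where it is at most $t$ has mass at most $\min\{1,t\}+\min\{\theta,Jt\}\le Ct^\tau$. Thus $f_\pi\in\mathcal F_{s,\tau}$.

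Let $\pi_X,\pi_Y$ be the laws of $(b,v_x)$ and $(b,v_y)$. Since $\phi$ is a product density,

$$I(f_\pi)=\mathsf H_2(\theta)+\theta\,[\mathsf H(\pi_X)+\mathsf H(\pi_Y)-\mathsf H(\pi)].\tag{21}$$

Suppose $\check I$ has worst-case mean square error $R$. Take $3n$ samples from an arbitrary distribution $p$ on $m$ symbols. We first apply the splitting device of Diakonikolas and Kane [14]. If symbol $i$ occurs $a_i$ times among the first $n$ samples, split it into $1+a_i$ equally likely cells. This defines a distribution $\pi$ on $m+n\le Jq^d$ cells, with

$$\mathsf H(\pi)=\mathsf H(p)+\sum_ip_i\ln(1+a_i).\tag{22}$$

By (7), $\mathbb P(a_i\le np_i/4)\le e^{-np_i/4}$. A union bound over the symbols with $p_i>12\ln n/n$ shows that $\max\pi\le12\ln n/n$ with probability $1-O(1/n)$.

Condition on the first $n$ samples. Randomized splitting turns the other $2n$ into samples from $\pi$. From these we can generate $N$ samples from $f_\pi$, unless a $\mathrm{Bin}(N,\theta)$ variable exceeds $2n$. That event has probability $O(1/n)$.

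The same $2n$ samples estimate the sum in (22) with mean square error $O(\ln^2n/n)$. They also estimate $\mathsf H(\pi_X)$ and $\mathsf H(\pi_Y)$ with mean square error $o(1)$, because these alphabets have size at most $Jq^{d-1}=o(n)$.

Insert these estimates and $\check I$ into (21) and (22), solve for $\mathsf H(p)$, and clip the result to $[0,\ln m]$. The exceptional events contribute $O(\ln^2m/n)$. We obtain an estimator of $\mathsf H(p)$ with mean square error at most $4R/\theta^2+o(1)$, uniformly in $p$. Averaging out the randomization does not increase this error. Since $3n\le Cm/\ln m$, the first cited result gives $R\ge c\theta^2$, which is the claimed bound. ∎

## Appendix D. Proof of Theorem 4(a): The Bias of the KSG Estimator

Here $\eta=h^s=1/(Nh^d)$. Put $\Lambda=\ln N$ and $t=\eta/\Lambda$. Write $a\preceq b$ if $a\le C\Lambda^Cb$. By (5), we need to show that $\mathbb E\zeta\le C\eta\ln\Lambda$.

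Let $S_X=\{f_X\ge t/4\}$, and let $\lambda_X$ be Lebesgue measure restricted to $S_X$. Define $S_Y$ and $\lambda_Y$ in the same way. By $(T_1)$, each layer $\{b\le f_X<2b\}$ has volume at most $2\mu$. The set $\{f_X\ge1\}$ has volume at most 1. So $\lambda_X$ and $\lambda_Y$ have total mass at most $C\Lambda$.

Call $z=(x,y)$ *regular* if the following hold:

1. $f_X(x)\ge t$ and $f_Y(y)\ge t$.
2. For every $r$, $\int_{B(x,r)\setminus S_X}f_X\le A_x(r)/2$ and $\int_{B(y,r)\setminus S_Y}f_Y\le A_y(r)/2$.
3. For every $r$, $\lambda_X(B(x,r))\,\lambda_Y(B(y,r))\le\Lambda^2G(r)/t$.

Each condition fails with probability at most $Ct$. For the first, this is $(T_1)$. For the second, apply (9) to the law of $X$ and its restriction to $S_X^c$, which has mass at most $\mu t$, and do the same for $Y$. For the third, apply (9) to the law of $Z$ and the measure $\lambda_X\otimes\lambda_Y$.

**Lemma 5.** *If $z$ is regular, $r>h$ and $G(r)\le4\Lambda/N$, then $A_x(r)\preceq A_x(h)$ and $A_y(r)\preceq A_y(h)$.*

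*Proof.* Let $x'\in B(x,r)$ satisfy $u:=f_X(x')\ge t$. By (8), $f_X\ge u/4$ on the ball of radius $(u/(2M))^{1/s}$ about $x'$. This ball therefore lies in $S_X$.

For $b\le r$, the set $B(x',b)\cap B(x,r)$ contains the ball of radius $b/2$ centered at $x'+\frac b{2r}(x-x')$. Consequently,

$$\lambda_X(B(x,r))\ge c\min\{r,u^{1/s}\}^{d_x}.\tag{23}$$

The same argument for $Y$, with $y'=y$, gives $\lambda_Y(B(y,r))\ge ct^{d_y/s}$. By condition 3,

$$\lambda_X(B(x,r))\le\frac{C\Lambda^3}{Nt\cdot t^{d_y/s}}\preceq h^{d_x}.\tag{24}$$

Together, (23) and (24) give $\min\{r,u^{1/s}\}\preceq h$. Note also that $h^s=\Lambda t\le\Lambda f_X(x)$. There are two cases:

- If $u^{1/s}\le r$, then $u\preceq h^s\preceq f_X(x)$.
- If $r<u^{1/s}$, then $r\preceq h$, and (8) gives $u\le2f_X(x)+Mr^s\preceq f_X(x)$.

Points with $f_X(x')<t$ satisfy $f_X(x')\le f_X(x)$ trivially. Hence $\sup_{B(x,r)}f_X\preceq f_X(x)$. Condition 2 and (24) now give

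$$A_x(r)\le2\lambda_X(B(x,r))\sup_{B(x,r)}f_X\preceq f_X(x)h^{d_x}.$$

On the other hand, (8) gives $A_x(h)\ge cf_X(x)t^{d_x/s}$, so $f_X(x)h^{d_x}\preceq A_x(h)$. The proof for $Y$ is identical. ∎

By (7), $\mathbb P(G(\epsilon)>4\Lambda/N)\le2^k/N\le Ct$. Outside this event, and for regular $Z_1$, Lemma 5 gives $\zeta\le C\ln\Lambda\cdot\mathbf 1(\epsilon>h)$. On the remaining event, which has probability at most $Ct$, we use (17). Lemma 3 then gives

$$\mathbb E\zeta\le C\ln\Lambda\cdot\mathbb P(\epsilon>h)+C\Lambda t+2\mathbb EL\le C\eta\ln\Lambda.\qquad∎$$

## Appendix E. Proof of Theorems 4(b) and 5(b): Sharpness

### A. The lattice

Since $K_i$ and $J_i$ are coprime, fixing all but one coordinate of $v\in\mathcal L_i$ determines the remaining coordinate modulo $J_i$. Each axis-parallel line of the grid thus contains between $q_i/(2J_i)$ and $2q_i/J_i$ points of $\mathcal L_i$.

It follows that $\int g_i\asymp1/J_i$. It also follows that each marginal of $g_i$ is a sum of disjoint bumps $\phi(q_i\,\cdot-v)$ with coefficients at most $2/J_i$.

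Distinct points of $\mathcal L_i$ have $\ell_\infty$ distance at least $K_i$. To see this, suppose their difference $v$ has $|v_m|<K_i$ for all $m$. Then $|\sum_mK_i^{m-1}v_m|<J_i$, so the sum is zero. Reducing modulo $K_i$ gives $v_1=0$, and repeating the step gives $v=0$.

### B. Verification of the assumptions

The narrow bumps in row $i$ of (6) have total mass of order $w_i$, and $\sum_iw_i<\infty$. So (6) can be normalized. The sums defining $f$, $f_X$ and $f_Y$ are locally finite, so all three are $C^2$.

*Smoothness.* The bumps in (6) are disjoint and $w_iq_i^s\le1$. Hence $f$ satisfies $(H_s)$ by (20).

In $f_X$, row $i$ contributes $J_i$ identical sums of narrow bumps, with coefficients at most $2w_i/J_i$. Their total has height $O(w_i)$ and satisfies $(H_s)$ with a bounded constant.

In $f_Y$, column $l$ receives a contribution from each row $i$ with $i-J_i\le l<i$. This contribution has height $O(w_l/J_i)$ and smoothness constant $O(1/J_i)$. Such rows satisfy $i\le2l$, so there are at most $J_{2l}$ of them, and

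$$\sum_{i:\,i-J_i\le l<i}\frac1{J_i}\le\frac{J_{2l}}{J_l}\le C.$$

Different rows have disjoint supports in $x$, and different columns have disjoint supports in $y$. Thus both marginals satisfy $(H_s)$. The height bounds also give

$$f_X(x)\asymp\sum_iw_i\phi_i(x),\qquad f_Y(y)\asymp\sum_lw_l\phi_l(y).\tag{25}$$

*Boundedness.* The three densities are bounded. A narrow bump in row $i$ and column $l$ has height $O(w_i)$, and $w_i\le w_l$. So (25) gives $f\le Cf_X$ and $f\le Cf_Y$ there. The same inequalities hold on the wide bumps. Both conditional densities are therefore bounded.

*Tails.* The function $\phi^{-1/4}$ is integrable on the unit cube, so $\int_{\{\phi\le b\}}\phi\le Cb^{5/4}$. By (6) and (25), each $g\in\{f,f_X,f_Y\}$ satisfies

$$\int_{\{g\le t\}}g\le C\sum_iw_i\min\{1,(t/w_i)^{5/4}\}\le Ct^\tau.$$

For $\tau=1$, the last step sums two geometric series. For $\tau<1$, it follows from $\sum_i\min\{w_i,t\}\le Ct^\tau$. Hence $f\in\mathcal F_{s,\tau}$ for sufficiently large $M$ and $\mu$.

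### C. The bias

Consider the rows with $h^s/2<w_i\le h^s$. If $\tau=1$, there is one such row, and $i\asymp\ln N$. If $\tau<1$, both their number and their indices have order $h^{-s(1-\tau)}$. In either case $q_i\asymp1/h$, and the narrow bumps in these rows have total probability of order $h^{s\tau}=\eta$.

Let $z$ lie in one of these bumps, and put $r=c_0K_i/q_i$ for a small constant $c_0$. By part A, $B(z,r)$ meets no other bump. Therefore

$$G(r)\le Cw_iq_i^{-d}\le C/N,\qquad\mathbb P_z(\epsilon\ge r)\ge(1-C/N)^{N-1}\ge c.$$

Since $K_i\le q_i$, (25) shows that $f_X\asymp w_i$ on $B(x,r)$ when $c_0$ is small. For large $N$ we have $r>h$. On the event $\epsilon\ge r$, it follows that

$$\zeta\ge\ln\frac{A_x(r)}{A_x(h)}\ge d_x\ln K_i-C.$$

Since $\zeta\ge0$ everywhere, $\mathbb E\zeta\ge c\eta\ln\ln N$ for $\tau=1$, and $\mathbb E\zeta\ge c\eta\ln N$ for $\tau<1$. By (5), this proves Theorem 4(b), and Theorem 5(b) for $\tau<1$.

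For Theorem 5(b) with $\tau=1$, take instead $K_i=\lfloor q_i^{1/(2d)}\rfloor$ and $J_i=K_i^d+1$. Let $l$ range over $-J_i,\dots,-1$ in (6), and choose $i_0$ so that $K_i\ge2$ and $J_i\le q_i$ for $i\ge i_0$. The verification for $f$ and $f_X$ is unchanged, and so is the bias argument, which does not use $f_Y$. Now $\ln K_i\asymp\ln N$. ∎

## Appendix F. Proof of Proposition 1 and Corollary 1

### A. Proof of Proposition 1

Let $n_x,n_y$ be the counts of sample 1 for $a=\infty$. Then

$$\mathbb E\hat I-\mathbb E\tilde I=\mathbb E\frac1{n_x+1}+\mathbb E\frac1{n_y+1}.$$

By Theorem 4 and symmetry, it suffices to show that

$$cN^{-d_y/d}\le\mathbb E\frac1{n_x+1}\le C(N^{-d_y/d}+\eta).\tag{26}$$

For the density of Theorem 4(b), both contributions to the bias of $\tilde I$ are negative, so they add.

*Lower bound.* Let $r=(K/N)^{1/d}$. By (11), $\mathbb P(\epsilon>r)\le1/4$ for a large constant $K$. The pdf $f_X$ is bounded by (8), so $\mathbb Em(r)\le CN^{d_y/d}$. By Markov's inequality, $n_x\le CN^{d_y/d}$ with probability at least $1/2$.

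*Upper bound.* The event $\{\epsilon>h\}\cup\{\Gamma_h>1\}$ has probability $O(\eta)$. Outside it, $\epsilon^d\le CG(\epsilon)/f(z)$. The bound on the conditional density gives $G(\epsilon)\le C\epsilon^{d_y}A_x(\epsilon)$. By (18),

$$\frac1{n_x+1}\le\frac\Omega{nA_x(\epsilon)}\le C\,\Omega\,(nf(z))^{-d_y/d}\,(nG(\epsilon))^{-d_x/d}.$$

Since $\mathbb P_z(nG(\epsilon)\le v)\le v$, the moments $\mathbb E_z(nG(\epsilon))^{-p}$ are bounded for each $0<p<1$. By Hölder's inequality, the right side has conditional expectation at most $C(nf(z))^{-d_y/d}$. Finally, $(T_1)$ gives $\mathbb Ef(Z)^{-d_y/d}\le C$. This proves (26). ∎

### B. Proof of Corollary 1

Let $\tau=\alpha/(\alpha+d)$. For every $R>0$, $\mathbb P(f(Z)\le t)\le M'R^{-\alpha}+c_dR^dt$. Taking $R=t^{-1/(\alpha+d)}$ gives $(T_\tau)$. By (5), it remains to show that $\mathbb E\zeta\le C\eta$.

For $h\le r\le1$, put $R=(Nr^d)^{1/(\alpha+d)}\ge1$. Partition $B(0,R)$ into at most $C(R/r)^d$ sets of diameter less than $r$, with probabilities $p_l$. By (7),

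$$\mathbb P(\epsilon>r)\le M'R^{-\alpha}+2^k\sum_lp_le^{-np_l/2}\le C(Nr^d)^{-\tau}.\tag{27}$$

Let $j\ge0$ satisfy $2^jh\le1$. On the event $2^jh<\epsilon\le2^{j+1}h$, we have $\zeta\le d(j+1)+2\Gamma_{2^{j+1}h}$. Apply Hölder's inequality with $p=2+s/d$, together with Lemma 2 and (27). This event contributes at most

$$C\eta\big[(j+1)2^{-jd\tau}+2^{-jd\tau/p}\big]$$

to $\mathbb E\zeta$, and these bounds sum to $C\eta$.

By (17) and (27), the event $\epsilon>1$ contributes at most $CN^{-\tau}\ln N+2\mathbb EL\le C\eta$. ∎
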